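# An $hp$-uniform algebraic-geometric multilevel preconditioner with pointwise smoothing for Gauss–Lobatto finite elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box multigrid methods with pointwise smoothers usually lose efficiency as the polynomial degree $p$ grows. We show that this loss can be avoided by using the coordinates of the support points. The coarse functions are the multilinear hat functions of an octree, interpolated at the support points. All smoothers are diagonal matrices, computed from the coordinates and the diagonal of the stiffness matrix. We consider the Dirichlet Poisson problem on a Lipschitz domain in dimension $d=2,3$, discretized by continuous $\mathcal Q^p$ elements with Gauss–Lobatto nodes. The mesh is a conforming tensor-product subdivision of a shape-regular unstructured mesh of multilinear quadrilaterals or hexahedra, and neighbouring elements have comparable volumes. Arbitrarily large aspect ratios and geometric grading are allowed. We prove that the Galerkin V-cycle with one suitably damped pre- and post-smoothing step converges uniformly, and that its additive version has a bounded condition number. The bounds are independent of $p$, of the sizes and aspect ratios of the elements, and of the number of levels. For $N$ support points, applying the additive preconditioner costs $O(N)$ operations and applying the V-cycle costs $O(p^dN)$.

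## 1. Introduction

A black-box solver for high-order finite elements should need little information about the discretization and should use inexpensive smoothers. Its convergence rate should depend neither on the mesh nor on the degree $p$. Algebraic multigrid (AMG) meets the first two requirements but has difficulty with the third [1]. On tensor-product elements the reason is geometric. The Gauss–Lobatto–Legendre (GLL) nodes form a grid whose cells have aspect ratios up to order $p$, and whose direction of strong coupling changes inside each element.

Polverino, Feder and Heltai [2] proposed to build the hierarchy from the coordinates of the support points. Their method, R3MG-C, sorts these points into a tree of axis-aligned boxes, interpolates polynomials defined on the boxes, and forms Galerkin coarse operators. They prove a two-level estimate whose constant grows at least like $p^{2d+8}(H/h)^3$, where $H$ and $h$ are the sizes of the agglomerates and of the elements. In their experiments the condition number also grows with the number of levels. This leaves open whether any method of this kind is uniform in the mesh and in the degree.

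The main contribution of this work is an affirmative answer for GLL elements. We keep the principle of [2] and change three ingredients:

- All boxes of a level have the same size, whatever the number of points they hold.
- The box polynomials are multilinear and are joined continuously.
- The coarse smoothers are scaled by the mass of the support points in each box.

A cube of side $\delta$ merges points only in those directions in which their spacing is below $\delta$. An isotropic octree therefore performs the required semi-coarsening, although it is not aligned with the mesh and knows nothing about it.

Solvers that are robust in $p$ are known, but they use the structure of the elements. Schwarz methods solve problems on vertex patches [3, 4]. The multilevel methods of [5, 6] use wavelets or dyadic grids in the reference coordinates of each element. Substructuring methods give polylogarithmic bounds on boundary layer meshes [7]. Low-order-refined preconditioning leads to a sparse anisotropic problem, which Pazner [8] treats with ordered incomplete factorizations. The uniformity of the inner solver is a hypothesis of his condition number bound, and it is still assessed numerically in the recent work [9]. On agglomerated meshes, Badia and Manyer [10] observe robustness in $p$ with vertex patches and a marked deterioration with point Jacobi.

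Our additive method is of BPX type [11]. Cartesian auxiliary grids for unstructured meshes appear in [12], and our treatment of the boundary follows [13]. Grasedyck, Wang and Xu [14] used cluster trees for low-order elements on shape-regular meshes, with logarithmic losses. Sparse dyadic trees with linear work are used in [15] for the Morley element on graded meshes. These tree constructions concern elements of fixed degree. To our knowledge, uniformity in $p$ has not been proved before for a hierarchy built from coordinates and smoothed pointwise.

Let $A$ be the stiffness matrix of the Dirichlet Poisson problem on a Lipschitz domain $\Omega$. Let $B$ be the additive preconditioner, and let $E$ be the error propagation operator of the V-cycle with damping $\theta$. The meshes are those of Assumptions 1: tensor-product subdivisions of shape-regular multilinear patches, with comparable volumes of neighbouring elements. We prove that
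$$
\kappa(BA)\le C,\qquad \|E\|_A\le 1-\frac{\theta}{C}\quad\text{for }0<\theta\le\theta_0 .
$$
The constants $C$ and $\theta_0$ depend only on $\Omega$ and on the constant in Assumptions 1. The V-cycle uses the Galerkin operators of the high-order matrix itself. The condition on the volumes cannot be dropped for this method (Remark 2), and simplicial elements are not covered.

At most locations and scales, the support points look like a sample of a smooth curve, surface or volume, or like a single point. The proof exploits second-order approximation there. It controls the remaining locations and scales by a packing condition, in the spirit of [16, 17].

Section 2 fixes the setting. Sections 3 and 4 define the hierarchy and the preconditioners. Section 5 contains the convergence analysis, and Section 6 bounds the cost.

## 2. Notation and model problem

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz domain, scaled so that $\bar\Omega\subset(0,1)^d$. Given $f\in L^2(\Omega)$, we seek $u\in H^1_0(\Omega)$ such that
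$$
A(u,v):=\int_\Omega\nabla u\cdot\nabla v=\int_\Omega fv\qquad\forall v\in H^1_0(\Omega).
$$
We set $\|u\|_A^2=A(u,u)$. The $L^2(D)$ norm is $\|\cdot\|_D$, and we omit $D$ when it is clear. Closed Euclidean balls are denoted by $B(x,r)$.

### 2.1. Meshes and finite element spaces

**Assumptions 1 (Admissible meshes).** There is a constant $\gamma\ge1$ with the following properties.

1. $\bar\Omega$ is a finite union of *patches* $K=F_K([0,h_K]^d)$. Each $F_K$ is multilinear, and $\gamma^{-1}|s-t|\le|F_K(s)-F_K(t)|\le\gamma|s-t|$. Two distinct patches $K,K'$ are either disjoint, or meet in a common vertex, edge or facet and satisfy $h_K\le\gamma h_{K'}$.
2. Each cube $[0,h_K]^d$ is subdivided by a tensor product of $d$ partitions of $[0,h_K]$. The images of the resulting boxes are the *elements*, and they form a conforming mesh.
3. The volumes of two elements with a common facet differ at most by the factor $\gamma$.

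Taking one element per patch gives the usual shape-regular meshes, without quasi-uniformity. Nontrivial subdivisions give boundary layers of arbitrary aspect ratio and geometric grading towards faces, edges and corners.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\Omega$ and $\gamma$, and $a\sim b$ if $a\lesssim b\lesssim a$.

We use continuous mapped $\mathcal Q^p$ elements, $p\ge1$, with GLL nodes. Let $X$ be the set of all support points, including those on $\partial\Omega$, and let $N=\#X$. We denote the Lagrange basis by $\{\phi_x\}_{x\in X}$ and the nodal interpolation operator by $I_h$. The finite element space is $V_h=\operatorname{span}\{\phi_x:x\in X\cap\Omega\}$. We identify its members with their nodal vectors and write $A$ also for the stiffness matrix.

We need two known properties of the GLL nodes on an interval, both uniform in $p$. First, consecutive gaps between the nodes have comparable lengths [18]. Second, if $q$ is a polynomial of degree at most $p$ and $\Pi q$ is its piecewise linear interpolant at these nodes, then [19]
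$$
\|q\|\sim\|\Pi q\|,\qquad \|q'\|\sim\|(\Pi q)'\|. \tag{1}
$$

The support points of a patch $K$ are the image of a grid $G_1\times\dots\times G_d$ with $G_i\subset[0,h_K]$. We call the images of the boxes of this grid *cells*. Consecutive gaps of $G_i$ are comparable, by item 3 above and the symmetry of the GLL nodes.

For $t\in G_i$, the *spacing* $\eta_i(t)$ is half the total length of the adjacent gaps. It is the length of the part of $[0,h_K]$ that is closer to $t$ than to the rest of $G_i$. Hence
$$
\eta_i(t)\lesssim|t-t'|\quad(t'\in G_i\setminus\{t\}),\qquad
\sum_{t'\in G_i,\ |t'-t|\le r}\eta_i(t')\sim r+\eta_i(t)\quad(r\lesssim h_K). \tag{2}
$$
In particular, $r+\eta_i(t)\sim r+\eta_i(t')$ whenever $|t-t'|\lesssim r$. For $x=F_K(t)\in X$ we write $\eta_i^K(x)=\eta_i(t_i)$.

For a finite element function $u$, let $\tilde u$ be the continuous function with the same nodal values that is multilinear on each cell in reference coordinates. Taking tensor products of (1) gives
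$$
\|u\|_K^2\sim\sum_{x\in X\cap K}u(x)^2\prod_i\eta_i^K(x),\qquad \|\nabla u\|_K\sim\|\nabla\tilde u\|_K. \tag{3}
$$

## 3. Octree-based agglomeration

For $j\ge0$ let $\delta_j=2^{-j}$. A *vertex of level $j$* is a point $z\in\delta_j\mathbb Z^d$. Vertices of different levels are regarded as different. To such a vertex we associate a hat function and a box,
$$
\chi_z(x)=\prod_{i=1}^d\Big(1-\frac{|x_i-z_i|}{\delta_j}\Big)_+,\qquad Q_z=z+[-2\delta_j,2\delta_j)^d .
$$

**Definition 1.** A vertex $z$ is *occupied* if $\chi_z(x)>0$ for some $x\in X$. An occupied vertex is

- *free* if $\chi_z$ vanishes on $X\cap\partial\Omega$;
- *crowded* if $Q_z$ contains at least two points of $X$;
- *active* if it is both free and crowded.

Let $Z_j$ be the set of active vertices of level $j$, and let $J$ be the last level with a crowded vertex. No vertex of level $0$ is free. For each occupied $z$ of level $j$ we fix a point $x_z\in X$ with $\chi_z(x_z)>0$. Then $B(x_z,\delta_j)\subset Q_z$.

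The coarse function of a free vertex is $\psi_z=I_h\chi_z\in V_h$. If $z$ is not crowded, then $\psi_z$ is a multiple of $\phi_{x_z}$.

A vertex $z'$ of level $j-1$ is a *parent* of a vertex $z$ of level $j$ if $\chi_{z'}(z)>0$. With $z$ and $z'$ running over these two levels,
$$
\chi_{z'}=\sum_z\chi_{z'}(z)\chi_z,\qquad \sum_{z'}\chi_{z'}(z)=1,\qquad\sum_{z'}\chi_{z'}(z)\,z'=z. \tag{4}
$$
It follows that the parents of an occupied vertex are occupied, and that the occupied children of a free vertex are free.

**Remark 1.** Take as agglomerates the sets of support points in the dyadic cubes of side $\delta_j$. The functions $\psi_z$, $z\in Z_j$, then belong to the coarse space of [2] with coarse degree $p'=1$.

## 4. Multilevel preconditioner

Let $\rho_x$ be the distance from $x\in X$ to the nearest other support point. We define
$$
\mu_x=\rho_x^2\,A(\phi_x,\phi_x),\qquad \mu(S)=\sum_{x\in X\cap S}\mu_x,\qquad \omega_z=\delta_j^{-2}\mu(Q_z),
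$$
where $j$ is the level of $z$. The numbers $A(\phi_x,\phi_x)$ form the diagonal of the stiffness matrix before the boundary conditions are imposed.

For $1\le j\le J$, the prolongation to the finest level and the smoother are
$$
P_j=\big(\chi_z(x)\big)_{x\in X\cap\Omega,\ z\in Z_j},\qquad D_j=\operatorname{diag}(\omega_z)_{z\in Z_j}.
$$
On the finest level we take $P_{J+1}=I$ and $D_{J+1}=\operatorname{diag}(A)$. We write $\|c\|_j^2=c^TD_jc$.

The additive preconditioner is
$$
B=\sum_{j=1}^{J+1}P_jD_j^{-1}P_j^T .
$$
It is determined by the coordinates, the boundary flags and the diagonal of the stiffness matrix. It needs no coarse matrices.

The V-cycle with damping $\theta>0$ has the error propagation operator
$$
E=E_\downarrow^*E_\downarrow,\qquad E_\downarrow=(I-\theta T_1)\cdots(I-\theta T_{J+1}),\qquad T_j=P_jD_j^{-1}P_j^TA,
$$
where $*$ denotes the adjoint with respect to $A$. This is the Galerkin V-cycle with one pre- and one post-smoothing step per level. On the coarse levels only active vertices are smoothed. Section 6 describes its recursive implementation.

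## 5. Convergence analysis of the multilevel preconditioner

We use the subspace correction framework of Xu [20] in the following form.

**Theorem 1.** Suppose that every $u\in V_h$ can be written as $u=\sum_jP_jc_j$ with
$$
\sum_j\|c_j\|_j^2\le C_0\|u\|_A^2, \tag{5}
$$
and that for all coefficient vectors $b_i,c_j$,
$$
\sum_{i,j}|A(P_ib_i,P_jc_j)|\le C_1\Big(\sum_i\|b_i\|_i^2\Big)^{1/2}\Big(\sum_j\|c_j\|_j^2\Big)^{1/2}. \tag{6}
$$
Then $\kappa(BA)\le C_0C_1$, and $\|E\|_A\le1-\theta/(4C_0)$ for $0<\theta\le1/C_1$.

*Proof.* The first claim follows from the identity $u^TB^{-1}u=\min\{\sum_j\|c_j\|_j^2:u=\sum_jP_jc_j\}$.

For the second, set $e_{J+2}=u$, $b_j=D_j^{-1}P_j^TAe_{j+1}$ and $e_j=e_{j+1}-\theta P_jb_j$. Then $e_1=E_\downarrow u$, and
$$
\|e_{j+1}\|_A^2-\|e_j\|_A^2=2\theta\|b_j\|_j^2-\theta^2\|P_jb_j\|_A^2\ge\theta\|b_j\|_j^2 .
$$
With $c_j$ as in (5),
$$
\|u\|_A^2=\sum_jc_j^TD_jb_j+\theta\sum_{i>j}A(P_jc_j,P_ib_i)\le2\sqrt{C_0}\,\|u\|_A\Big(\sum_j\|b_j\|_j^2\Big)^{1/2}.
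$$
Hence $\|E\|_A=\|E_\downarrow\|_A^2\le1-\theta/(4C_0)$. ∎

It remains to show that $C_0,C_1\lesssim1$.

### 5.1. The geometry of the support points

A *face* of a patch is a vertex, an edge, a facet or the patch itself. At a point $x=F_K(t)$, we call the direction $i$ *normal* if $t_i\in\{0,h_K\}$.

Comparing volumes shows that each patch touches boundedly many others. It also shows that a ball of radius $r$ meets boundedly many patches with $h_K\gtrsim r$.

**Lemma 1.** Let $x\in K$ and $y\in K'$.

(a) If $K\cap K'=\emptyset$, then $h_K+h_{K'}\lesssim|x-y|$. Otherwise, each reference coordinate of $K$ that is constant on $K\cap K'$ differs at $x$ from that constant by at most $C|x-y|$.

(b) If $x\in X$, then every cell that meets $B(x,r)$ has a corner in $B(x,Cr)$.

*Proof.* (a) Let $\zeta$ be the continuous patchwise multilinear function that equals $1$ at the corners of $K$ outside $K'$ and $0$ at all other patch corners. Then $|\nabla\zeta|\lesssim1/h_K$ and $\zeta(y)=0$. Since $\Omega$ is Lipschitz, $x$ and $y$ are joined in $\bar\Omega$ by a path of length $\lesssim|x-y|$. Thus $\zeta(x)\lesssim|x-y|/h_K$.

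If the patches are disjoint, then $\zeta(x)=1$, and we may also exchange $K$ and $K'$. Otherwise, after reflections, the common face is $\{t_i=0,\ i\in\mathcal I\}$ for some index set $\mathcal I$. In that case
$$
\zeta(x)=1-\prod_{i\in\mathcal I}(1-t_i/h_K)\ge t_l/h_K\qquad\text{for each }l\in\mathcal I .
$$

(b) Let the cell belong to $K'$ and contain $y\in B(x,r)$. By (a), $K'$ contains a support point $x'$ with $|x-x'|\lesssim r$. If the patches are disjoint, take any corner of $K'$. Otherwise, take the projection of $x$ onto $K\cap K'$ in the coordinates of $K$.

In each reference direction of $K'$, the coordinate of $y$ is now within $Cr$ of a grid point. It is therefore within $Cr$ of an endpoint of any gap that contains it. ∎

**Lemma 2.** Let $x\in X\cap K$.

(a) If also $x\in K'$, then the spacings $\eta_i^K(x)$ and $\eta_i^{K'}(x)$ are comparable after a permutation that maps normal directions to normal directions.

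(b) $\rho_x\sim\min_i\eta_i^K(x)$ and $\mu_x\sim\prod_i\eta_i^K(x)$.

(c) For $0<r\lesssim1$,
$$
\mu(B(x,r))\sim\prod_{i=1}^d\big(r+\eta_i^K(x)\big). \tag{7}
$$
For $r\lesssim h_K$, the same equivalence holds for $\mu(B(x,r)\cap K)$.

*Proof.* (a) Suppose first that $K$ and $K'$ share a facet. Their parametrizations of it agree up to a symmetry and the scaling $h_K/h_{K'}$. So the spacings along the facet are comparable by conformity. The spacings across it are comparable by item 3 of Assumptions 1. Since $\Omega$ is Lipschitz, any two patches containing $x$ are linked by a chain of patches containing $x$ with consecutive common facets. The chain can be taken of bounded length.

(b) Clearly $\rho_x\lesssim\min_i\eta_i^K(x)$. Let $y\in K'$ be another support point. If $x\in K'$, then $|x-y|\gtrsim\min_i\eta^K_i(x)$ by (2) and part (a). If $x\notin K'$, the same bound follows from Lemma 1(a) and (2). Finally, (3) and part (a) give
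$$
A(\phi_x,\phi_x)\sim\Big(\prod_i\eta_i^K(x)\Big)\sum_i\eta_i^K(x)^{-2}.
$$

(c) The statement about $B(x,r)\cap K$ follows from (b) and (2). It gives $\mu(K)\sim h_K^d$, and it gives the lower bound in (7) for $r\le C_*h_K$, for any fixed $C_*$.

Let $r>C_*h_K$. By Lemma 1(a), the patches that meet $B(x,r/C_*)$ have size $\lesssim r/C_*$. For $C_*$ large they lie in $B(x,r)$, and therefore $\mu(B(x,r))\gtrsim|\Omega\cap B(x,r/C_*)|\gtrsim r^d$.

For the upper bound, the patches of size $\lesssim r$ contribute $\lesssim r^d$ in total. Each of the boundedly many other patches $K'$ that meet the ball shares with $K$ a support point $x'\in B(x,Cr)$, as in the proof of Lemma 1(b). It contributes $\lesssim\prod_i(r+\eta_i^{K'}(x'))$. By (a) and (2), this is comparable to the right-hand side of (7). ∎

Thus $\mu$ is a doubling measure on $X$: $\mu(B(x,2r))\lesssim\mu(B(x,r))$ for all $x\in X$ and $r>0$. For an occupied vertex $z$ of level $j$ we obtain
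$$
\omega_z\sim\delta_j^{-2}\mu(B(x_z,\delta_j))\gtrsim\delta_j^{d-2}. \tag{8}
$$

### 5.2. The strengthened Cauchy–Schwarz inequality

For $D\subset\mathbb R^k$ and a fixed $\sigma\in(0,1/2)$, let
$$
|f|_{\sigma,D}^2=\int_D\int_D\frac{|f(x)-f(y)|^2}{|x-y|^{k+2\sigma}}\,dx\,dy .
$$
We use three standard facts about this seminorm.

**(F1)** Let $f$ be supported in a union of non-overlapping intervals or patches $D$ of sizes $h_D$. Then
$$
|f|_{\sigma,\mathbb R^k}^2\lesssim\sum_D\big(|f|_{\sigma,D}^2+h_D^{-2\sigma}\|f\|_D^2\big).
$$
Indeed, the pairs $x\in D$, $y\notin D$ contribute at most $C\sum_D\int_D|f|^2\operatorname{dist}(\cdot,\partial D)^{-2\sigma}$, and the fractional Hardy inequality applies [21, §1.4.4]. If $f$ has mean zero on each $D$, the $L^2$ terms can be omitted by the fractional Poincaré inequality.

**(F2)** Suppose that $|f|\lesssim m$, that the support of $f$ has diameter $\lesssim\delta$, and that $f$ has total variation $\lesssim m\delta^{k-1}$. Then $|f|_{\sigma,\mathbb R^k}^2\lesssim m^2\delta^{k-2\sigma}$. This follows from $\|f(\cdot+s)-f\|^2\lesssim m^2\delta^{k-1}\min(|s|,\delta)$.

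**(F3)** For a sum of functions whose supports have bounded overlap, the squared seminorm is $\lesssim$ the sum of the squared seminorms.

We first show that GLL interpolation is stable slightly above $H^1$. The proof is a Hilbert space version of Šneĭberg's extrapolation argument [22].

**Lemma 3.** There is an absolute constant $\sigma\in(0,1/4)$ with the following property. Let $I$ be the piecewise GLL interpolation of any degree on any partition of an interval $D$. Then
$$
\|(If)'\|_D\lesssim\|f'\|_D,\qquad |(If)'|_{\sigma,D}\lesssim|f'|_{\sigma,D}\qquad\forall f\in H^{1+\sigma}(D).
$$

*Proof.* The first bound follows from (1), because piecewise linear interpolation does not increase $\|f'\|$. For the second, we begin with the single element $(0,1)$. Let $\mathbb P_p$ be the space of polynomials of degree at most $p$.

*Step 1: $\Pi$ is bounded on $H^s(0,1)$ for $3/4\le s\le5/4$, uniformly in $p$.* We have $(\Pi f)'=\Pi_0f'$, where $\Pi_0$ takes mean values on the gaps. Applying (F1) to $g-\Pi_0g$ shows that $\Pi_0$ is bounded on $H^{1/4}$. Being self-adjoint in $L^2$, it is also bounded on the dual space $H^{-1/4}$. The claim follows by interpolation, since $\|f\|_{H^{1\pm1/4}}\sim|f(0)|+\|f'\|_{H^{\pm1/4}}$.

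*Step 2: a Hilbert scale of polynomials.* Let $\Lambda$ and $M$ be the positive self-adjoint operators on $L^2(0,1)$ and on $\mathbb P_p\subset L^2(0,1)$ defined by $\|\Lambda^2f\|=\|f\|_{H^2}$ and $\|M^2q\|=\|q\|_{H^2}$. By interpolation, $\|\Lambda^sf\|\sim\|f\|_{H^s}$ and $\|\Lambda^sq\|\le\|M^sq\|$ for $0\le s\le2$. We also have
$$
\|Mq\|\lesssim\|q\|_{H^1}\qquad\forall q\in\mathbb P_p . \tag{9}
$$
This is known [23], and we include a short proof. Fix $\vartheta\in C_c^\infty(0,1)$ with integral one. For $0<t\le1/4$, set
$$
R_tf(x)=\int_0^1f\big(x+t(y-x)\big)\vartheta(y)\,dy,\qquad S_t=2R_t-R_{2t}.
$$
The operator $S_t$ preserves $\mathbb P_p$ and is bounded on $L^2$ and on $H^2$. Integration by parts in $y$ gives $\|S_tf\|_{H^2}\lesssim t^{-2}\|f\|$. Since $f-S_tf$ is an average of second differences, $\|f-S_tf\|\lesssim t^2\|f''\|$. Hence, for every splitting $q=f_0+f_1$,
$$
\|q-S_tq\|+t^2\|S_tq\|_{H^2}\lesssim\|f_0\|+t^2\|f_1\|_{H^2}.
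$$
So the $K$-functional of $q$ for the pair $(L^2,H^2)$ changes only by a bounded factor when the splittings are restricted to $\mathbb P_p$. For $t>1/4$ this is trivial. The two interpolation norms of index $1/2$ are therefore equivalent, which gives (9).

*Step 3: extrapolation.* The operators $T(\tau)=\Lambda^\tau\Pi M^{-\tau}:\mathbb P_p\to L^2$ depend analytically on $\tau$ in the strip $3/4<\operatorname{Re}\tau<5/4$. By Steps 1 and 2 they are bounded there, uniformly in $p$. By (1) and (9), $T(1)$ is bounded below, uniformly in $p$.

Cauchy's estimate gives $\|T(1+\sigma)-T(1)\|\lesssim\sigma$ for $\sigma\le1/8$. Thus $T(1+\sigma)$ is uniformly bounded below for a small absolute $\sigma>0$. With $q=If$ we have $\Pi q=\Pi f$, and so
$$
\|If\|_{H^{1+\sigma}}\lesssim\|M^{1+\sigma}q\|\lesssim\|\Pi f\|_{H^{1+\sigma}}\lesssim\|f\|_{H^{1+\sigma}} .
$$
Since $I$ reproduces affine functions, $|(If)'|_{\sigma,e}\lesssim|f'|_{\sigma,e}$ holds for $e=(0,1)$, and by scaling for every element $e$. Finally, $(If-f)'$ has mean zero on each element, so (F1) gives the bound on $D$. ∎

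We fix this $\sigma$ from now on. For $w=\sum_zc_z\chi_z$, with $z$ running over the free vertices of one level, we write $[w]^2=\sum_z\omega_zc_z^2$.

**Lemma 4.** Let $w$ be such a function of level $j$, let $\delta=\delta_j$, and extend $W=I_hw\in V_h$ by zero to $\mathbb R^d$. Then
$$
\|W\|\lesssim\delta\,[w],\qquad|\nabla W|_{\sigma,\mathbb R^d}\lesssim\delta^{-\sigma}[w].
$$

*Proof.* By (3) and Lemma 2,
$$
\|W\|^2\sim\sum_x\mu_xw(x)^2\lesssim\sum_zc_z^2\mu(Q_z)=\delta^2[w]^2 .
$$

For the second bound, write $\nabla W=1_\Omega\nabla w+1_\Omega\nabla(I_hw-w)$. Since $\Omega$ is Lipschitz, (F2) applies with $m=1/\delta$ to both $\nabla\chi_z$ and $1_\Omega\nabla\chi_z$. With (F3) and (8) we get
$$
|1_\Omega\nabla w|_{\sigma,\mathbb R^d}^2+|\nabla w|_{\sigma,\mathbb R^d}^2+\delta^{-2\sigma}\|\nabla w\|_{\mathbb R^d}^2\lesssim\delta^{d-2-2\sigma}\sum_zc_z^2\lesssim\delta^{-2\sigma}[w]^2. \tag{10}
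$$
Set $\mathcal N_K(f)^2=|\nabla f|_{\sigma,K}^2+h_K^{-2\sigma}\|\nabla f\|_K^2$. By (F1), it remains to bound $\sum_K\mathcal N_K(I_hw-w)^2$.

*Reduction to lines.* Let $\ell$ be an axis-parallel line of $[0,h_K]^d$, and let $f_\ell$ be the restriction of $f\circ F_K$ to it. Set $n_\ell(f)^2=|f_\ell'|_{\sigma,\ell}^2+h_K^{-2\sigma}\|f_\ell'\|_\ell^2$.

On the unit cube, the squared $H^{1+\sigma}$ norm is equivalent to the sum over the $d$ directions of the integrals of the squared $H^{1+\sigma}$ norms on lines. This standard fact follows by extending in each variable and taking Fourier transforms. We apply it to $f\circ F_K$ minus its mean and rescale. Since $|D^2F_K|\lesssim1/h_K$, we obtain
$$
\mathcal N_K(f)^2\lesssim\sum_{i=1}^d\int_{\ell\parallel e_i}n_\ell(f)^2\,d\ell . \tag{11}
$$
Now apply (11) to $I_hf$. Use the first equivalence of (1) in the transverse variables and Lemma 3 along the lines. This gives
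$$
\mathcal N_K(I_hf)^2\lesssim\sum_{\text{grid lines }\ell}\eta(\ell)\,n_\ell(f)^2, \tag{12}
$$
where $\eta(\ell)$ is the product of the $d-1$ spacings transverse to $\ell$.

The map $F_K$ sends each line $\ell$ affinely onto a straight segment. Hence $(\chi_z)_\ell'$ has size and total variation $\lesssim1/\delta$, and it is supported in an interval of length $\lesssim\delta$.

*Patches with $h_K\ge\delta$.* By (F2) and (F3), $n_\ell(w)^2\lesssim\delta^{-1-2\sigma}\sum_z c_z^2$, where the sum runs over the $z$ for which $F_K(\ell)$ meets the support of $\chi_z$.

Fix $z$. Its support meets boundedly many of these patches. By Lemma 1(b), each of them contains a support point within $C\delta$ of $x_z$. By (2), (7) and (8), the grid lines that meet the support have total weight
$$
\sum\eta(\ell)\lesssim\delta^{-1}\mu(B(x_z,\delta))\lesssim\delta\,\omega_z .
$$
So (12) gives $\sum_K\mathcal N_K(I_hw)^2\lesssim\delta^{-2\sigma}[w]^2$ for these patches. The same bound for $\sum_K\mathcal N_K(w)^2$ follows from (10).

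*Patches with $h_K<\delta$.* Let $\bar c_K$ be the largest $|c_z|$ for which the support of $\chi_z$ meets $K$. Let $\mathcal H$ be the union of the grid hyperplanes of level $j$. Since $F_K$ is multilinear, $I_h$ reproduces affine functions. Thus $I_hw-w=I_hf-f$ on $K$ whenever $w-f$ is affine.

If $K$ meets $\mathcal H$, take $f=w$ and $m_K=\bar c_K/\delta$. Otherwise $w$ is a polynomial on $K$. In that case let $f$ be $w$ minus its linear Taylor polynomial at a point of $K$, and let $m_K=\bar c_Kh_K/\delta^2$. In both cases $f_\ell'$ has size and total variation $\lesssim m_K$. By (F2), (11) and (12),
$$
\mathcal N_K(I_hw-w)^2\lesssim m_K^2h_K^{d-2\sigma}\lesssim\bar c_K^2\,\delta^{-2}\int_K\operatorname{dist}(y,\mathcal H)^{-2\sigma}\,dy .
$$
The last step uses $\operatorname{dist}(y,\mathcal H)\lesssim h_K$ in the first case and $\operatorname{dist}(y,\mathcal H)\le\delta$ in the second. The integral over a ball of radius $C\delta$ is $\lesssim\delta^{d-2\sigma}$. These patches therefore contribute $\lesssim\delta^{d-2-2\sigma}\sum_zc_z^2\lesssim\delta^{-2\sigma}[w]^2$. ∎

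**Lemma 5.** Let $v$ and $w$ be combinations of the hat functions of free vertices of levels $i$ and $j$, respectively. Then
$$
|A(I_hv,I_hw)|\lesssim2^{-\sigma|i-j|}[v][w].
$$
Consequently, (6) holds with $C_1\lesssim1$. Moreover, every finite sum over free vertices of arbitrary levels satisfies
$$
\Big\|\sum_zc_z\psi_z\Big\|_A^2\lesssim\sum_z\omega_zc_z^2. \tag{13}
$$

*Proof.* Lemma 4 and Hölder's inequality give $\||\xi|^s\widehat{I_hw}\|\lesssim\delta_j^{1-s}[w]$ for $0\le s\le1+\sigma$, and likewise for $v$. For $i\ge j$, Plancherel's theorem yields
$$
|A(I_hv,I_hw)|\le\big\||\xi|^{1-\sigma}\widehat{I_hv}\big\|\,\big\||\xi|^{1+\sigma}\widehat{I_hw}\big\|\lesssim(\delta_i/\delta_j)^\sigma[v][w].
$$
Summing the geometric series proves (13) and bounds the terms of (6) with $i,j\le J$.

Each cell has $2^d$ corners, so (3) gives $\|b\|_A\lesssim\|b\|_{J+1}$ for $b\in V_h$. With suitable signs,
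$$
\sum_{j\le J}|A(b,P_jc_j)|=A\Big(b,\sum_{j\le J}\pm P_jc_j\Big).
$$
The remaining terms of (6) are therefore bounded by the Cauchy–Schwarz inequality and (13). ∎

### 5.3. The stable decomposition

On an anisotropic grid, $\omega_z$ can be much larger than the energy $\delta_j^{d-2}$ of the hat function $\chi_z$. The classical multilevel decomposition of $H^1(\mathbb R^d)$ therefore does not give (5). Where the support points near $z$ lie on a single grid line or grid surface, we will average over that line or surface only.

We need the $L^2$ case of Dorronsoro's estimate [16].

**Lemma 6.** Let $f\in H^1(\mathbb R^k)$. For each $j$, let $\mathcal B_j$ be a family of balls of radius $C\delta_j$ with bounded overlap. For a ball $D$, let $\beta(D)^2$ be the minimum of $|D|^{-1}\|f-a\|_D^2$ over affine functions $a$. Then
$$
\sum_j\sum_{D\in\mathcal B_j}\delta_j^{k-2}\beta(D)^2\lesssim\|\nabla f\|^2 .
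$$

*Proof.* Let $f_j$ be the part of $f$ with frequencies $|\xi|\le1/\delta_j$. By the Bramble–Hilbert lemma,
$$
\sum_{D\in\mathcal B_j}\delta_j^k\beta(D)^2\lesssim\|f-f_j\|^2+\delta_j^4\|\nabla^2f_j\|^2=\int\min(1,\delta_j|\xi|)^4|\hat f|^2 .
$$
Now use $\sum_j\delta_j^{-2}\min(1,\delta_j|\xi|)^4\lesssim|\xi|^2$. ∎

For each $x\in X$, let $K(x)$ be the first patch that contains $x$, in some fixed ordering. We write $t_i(x)$ and $\eta_i(x)$ for the coordinates and spacings of $x$ in this patch. We also write $e_i(x)=\operatorname{dist}(t_i(x),\{0,h_{K(x)}\})$. Let $L$ be a large constant, which will be fixed in the proof of Lemma 8 depending only on $\Omega$ and $\gamma$.

**Definition 2.** Let $z$ be a free vertex of level $j$, and put $\delta=\delta_j$, $x=x_z$, $K=K(x)$. The vertex $z$ is *exceptional* if one of the following holds:

- (E1) one of the numbers $h_K,\eta_1(x),\dots,\eta_d(x)$ lies in $[\delta/(4L),\,4L\delta]$;
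- (E2) $\delta\le h_K$, and for some $i$ both $\eta_i(x)\le4L\delta$ and $e_i(x)\le4L\delta$;
- (E3) $\delta\ge h_K$ and $\operatorname{dist}(x,\partial\Omega)\le4L\delta$.

There are finitely many exceptional vertices.

**Lemma 7.** Fix $C\ge1$, and let $B_z=B(x_z,C\delta_j)$ for $z$ of level $j$. For $g:X\to[0,\infty)$, let $\bar g_z$ be the $\mu$-mean of $g$ over $B_z$. Then
$$
\sum_{z\text{ exceptional}}\mu(B_z)\,\bar g_z^2\lesssim\sum_x\mu_xg(x)^2,
$$
with a constant that also depends on $C$ and $L$.

*Proof.* Let $x_0\in X$ and $r\lesssim1$. We first prove the packing condition
$$
\sum\mu(B_z)\lesssim\mu(B(x_0,r)), \tag{14}
$$
where the sum runs over the exceptional $z$ with $x_z\in B(x_0,r)$ and $\delta_j\le r$. Below, $\delta=\delta_j$ and $K=K(x_z)$.

*Type (E1).* If $h_K\sim\delta$, let $Y_z=X\cap K\cap B(x_z,\delta)$. If instead $\eta_i(x_z)\sim\delta$, let $Y_z$ consist of the points of this set that have the same $i$th coordinate as $x_z$. By (2) and Lemma 2, $\mu(Y_z)\sim\mu(B_z)$.

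If $y\in Y_z$, then $\delta$ is comparable to the size of a patch containing $y$, or to a spacing of $y$ in such a patch. So $y$ lies in boundedly many sets $Y_z$. The sum is therefore $\lesssim\mu(B(x_0,2r))\lesssim\mu(B(x_0,r))$.

*Type (E2).* Fix $K$, $i$ and an endpoint of $[0,h_K]$. Let $r'=\min(r,h_K)$, and let $y$ be one of the points $x_z$ concerned. At a given level, the sets $B_z\cap K$ have bounded overlap, and $\mu(B_z\cap K)\sim\mu(B_z)$.

The $i$th coordinates of the support points in these sets lie within $O(\delta)$ of the endpoint. The spacings of these coordinates add up to $\lesssim\delta$, by (2) and because $\eta_i(x_z)\lesssim\delta$. The level thus contributes
$$
\lesssim\delta\prod_{l\ne i}\big(r'+\eta_l(y)\big)\lesssim\frac{\delta}{r'}\,\mu(B(y,r')).
$$
The sum over the levels with $\delta\le r'$ is $\lesssim\mu(B(y,r'))$. If $h_K\le r$, this is $\lesssim|K|$, and these volumes add up to $\lesssim r^d\lesssim\mu(B(x_0,r))$. Each of the boundedly many other patches contributes $\lesssim\mu(B(x_0,r))$.

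*Type (E3).* Here $\mu(B_z)\sim\delta^d$. Since $\partial\Omega$ is Lipschitz, each level has $\lesssim(r/\delta)^{d-1}$ such vertices. The sum is $\lesssim r^d\lesssim\mu(B(x_0,r))$. This proves (14).

We conclude by Carleson's embedding argument. Let $\mathcal Mg(x)$ be the largest $\mu$-mean of $g$ over the balls that are centred in $X$ and contain $x$. Fix $\lambda>0$, and consider the balls $B_z$ with $z$ exceptional and $\bar g_z>\lambda$. Choose a disjoint subfamily greedily, by decreasing radius. Every ball then meets a chosen ball of at least its own radius. By (14) and doubling,
$$
\sum_{\bar g_z>\lambda}\mu(B_z)\lesssim\sum_{\text{chosen}}\mu(B_z)\le\mu(\{\mathcal Mg>\lambda\}).
$$
Multiply by $2\lambda$ and integrate. The maximal operator of a doubling measure is bounded on $L^2(\mu)$, with a norm that depends only on the doubling constant [24, Ch. 2]. This gives the claim. ∎

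**Lemma 8.** Condition (5) holds with $C_0\lesssim1$.

*Proof.* Let $u\in V_h$, and let $U\in H^1(\mathbb R^d)$ be $\tilde u$ extended by zero. The constants in Steps 1 and 2 do not depend on $L$. We fix $L$ large compared with them.

*Step 1: the decomposition.* The map $F_K$ is a polynomial with $|D^2F_K|\lesssim1/h_K$. Its inverse therefore extends to a neighbourhood of $K$ of width $\sim h_K$, with first derivatives $\lesssim1$ and second derivatives $\lesssim1/h_K$.

Let $z$ be occupied and of level $j$. Put $\delta=\delta_j$, $x=x_z$, $K=K(x)$ and
$$
\mathcal I_z=\{i:\eta_i(x)\le L\delta\}.
$$
We call $z$ *flat* if $h_K\ge L\delta$ and $e_i(x)\ge L\delta$ for all $i\in\mathcal I_z$.

The *slice* $\Sigma$ of a flat vertex is the part of $[0,h_K]^d$ where $t_i=t_i(x)$ for all $i\notin\mathcal I_z$. Let $U_\Sigma$ be the restriction of $U\circ F_K$ to $\Sigma$. Let $y_z$ be the orthogonal projection of $F_K^{-1}(z)$ onto the plane of $\Sigma$. We have $|y_z-t(x)|\lesssim\delta$, so the cube of side $\delta$ centred at $y_z$ in this plane lies in $\Sigma$. Define
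$$
a_z=\begin{cases}
0&\text{if $z$ is not free,}\\
\text{the mean of $U_\Sigma$ over this cube}&\text{if $z$ is free and flat,}\\
\text{the mean of $U$ over }z+[-\delta/2,\delta/2]^d&\text{otherwise.}
\end{cases}
$$
If $\mathcal I_z=\emptyset$, the slice is a point and the second case reads $a_z=u(x)$.

Let $u_j=\sum a_z\psi_z$, with the sum over the free vertices of level $j$. Then $u_0=0$. For large $j$, each hat function is positive on at most one support point, and all occupied vertices are flat with $\mathcal I_z=\emptyset$. Hence $u_j=u$ for large $j$.

An occupied vertex that is not free has no free parent. Summing the differences $u_j-u_{j-1}$ and using (4), we therefore obtain the finite sum
$$
u=\sum_{z\text{ free}}d_z\psi_z,\qquad d_z=a_z-\sum_{z'}\chi_{z'}(z)\,a_{z'},
$$
where $z'$ runs over the parents of $z$. We will show that
$$
\sum_{z\text{ free}}\omega_zd_z^2\lesssim\|u\|_A^2. \tag{15}
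$$

*Step 2: the parents of a non-exceptional vertex.* Let $z$ be free and not exceptional, with $\delta,x,K$ as above. The supports of the hat functions of its parents lie in $B(x,4\sqrt d\,\delta)$. Since (E1) fails, there are two cases.

*Case (i): $h_K<\delta/(4L)$.* Since (E3) fails, the parents are free. By Lemma 1(a), all patches that meet $B(x,4\sqrt d\,\delta)$ have size $\lesssim\delta$. Hence neither $z$ nor any of its parents is flat.

*Case (ii): $h_K>4L\delta$.* Since (E1) and (E2) fail,
$$
\eta_i(x)<\frac{\delta}{4L}\ \text{ and }\ e_i(x)>4L\delta\quad(i\in\mathcal I_z),\qquad \eta_i(x)>4L\delta\quad(i\notin\mathcal I_z).
$$
So $z$ is flat. We claim that its parents are free and flat and have the same slice as $z$.

Let $y\in X\cap B(x,4\sqrt d\,\delta)$ lie in a patch $K'$. By Lemma 1(a), $K'$ touches $K$, and $e_i(x)\lesssim\delta$ for every coordinate $i$ that is constant on $K\cap K'$. Such an $i$ is not in $\mathcal I_z$. Hence $\eta_i(x)>4L\delta$, and (2) forces $e_i(x)=0$. Thus $x\in K'$.

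Let $S$ be the smallest face containing $x$. It is a face of both $K$ and $K'$. The normal directions at $x$ in $K$ are not in $\mathcal I_z$. By Lemma 2(a), the normal spacings of $x$ in $K'$ are therefore $\gtrsim L\delta$. By (2), $y$ has the same coordinates as $x$ in these directions, so $y\in S\subset K$.

In the coordinates of $K$, (2) now shows that $y$ agrees with $x$ for $i\notin\mathcal I_z$. For $i\in\mathcal I_z$ the coordinates differ by $\lesssim\delta$. So $y$ lies in the relative interior of $S$. It follows that $K(y)=K$, and that $y\notin\partial\Omega$ because $x\notin\partial\Omega$. The parents are therefore free.

For $i\in\mathcal I_z$ we have $\eta_i(y)\lesssim\delta$ by (2), and $e_i(y)\ge2L\delta$. For $i\notin\mathcal I_z$ we have $\eta_i(y)=\eta_i(x)>4L\delta$. Taking $y=x_{z'}$ for each parent $z'$ proves the claim.

*Step 3: the sum over the non-exceptional vertices.* In case (i), $\omega_z\sim\delta^{d-2}$ by (7). By (4), the formula for $d_z$ annihilates affine functions, so $|d_z|\lesssim\beta(B(z,C\delta))$ with $f=U$. Lemma 6 bounds the contribution of these vertices by $C\|\nabla U\|^2\lesssim\|u\|_A^2$.

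In case (ii), fix a patch $K$ and a slice $\Sigma$ of dimension $k$. If $k=0$, then $d_z=0$. Let $k\ge1$, and let $\eta(\Sigma)$ be the product of the $d-k$ spacings transverse to $\Sigma$. By (7), $\omega_z\sim\delta^{k-2}\eta(\Sigma)$.

Subtracting a constant from $U_\Sigma$ does not change $d_z$. After subtracting its mean, we extend $U_\Sigma$ to $f\in H^1(\mathbb R^k)$ with $\|\nabla f\|\lesssim\|\nabla U_\Sigma\|_\Sigma$. Let $D_z=B(y_z,C\delta)\subset\mathbb R^k$ be a ball that contains the averaging cubes of $z$ and of its parents. At each level these balls have bounded overlap, because $|F_K^{-1}(z)-y_z|\lesssim\delta$.

By (4) and Taylor's formula,
$$
\Big|y_z-\sum_{z'}\chi_{z'}(z)\,y_{z'}\Big|\lesssim\frac{\delta^2}{h_K}.
$$
The best affine approximation $a$ of $f$ on $D_z$ satisfies $|\nabla a|^2\lesssim\delta^{-k}\|\nabla f\|_{D_z}^2$, by the Poincaré inequality. Writing $f=(f-a)+a$, we obtain
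$$
d_z^2\lesssim\beta(D_z)^2+\frac{\delta^{4-k}}{h_K^2}\|\nabla f\|_{D_z}^2 .
$$
By Lemma 6 and $\sum_{\delta_j\le h_K}(\delta_j/h_K)^2\lesssim1$, the vertices with slice $\Sigma$ contribute $\lesssim\eta(\Sigma)\|\nabla U_\Sigma\|_\Sigma^2$.

The function $U\circ F_K$ is piecewise multilinear in the transverse variables. Hence the sum of $\eta(\Sigma)\|\nabla U_\Sigma\|_\Sigma^2$ over a family of parallel slices is $\lesssim\|\nabla U\|_K^2$. Each patch has at most $2^d$ such families. So case (ii) also contributes $\lesssim\|u\|_A^2$.

*Step 4: the sum over the exceptional vertices.* Let $\Gamma$ be equal to $\|\nabla U\|_{L^\infty(c)}$ on each cell $c$, and zero outside $\Omega$. Let $g(x)$ be the largest value of $\Gamma$ on the cells with corner $x$.

The reference partial derivatives of $U$ are multilinear on each cell. So their maxima are comparable to their quadratic means, whatever the aspect ratio. Moreover, $|c|\sim\mu_x$ for each corner $x$ of $c$. Therefore
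$$
\sum_x\mu_xg(x)^2\lesssim\|\nabla U\|^2\lesssim\|u\|_A^2. \tag{16}
$$

Let $z$ be exceptional. Let $D=B(x_z,C\delta)$ with $C$ large, and let $\bar U$ and $\bar\Gamma$ be the Lebesgue means of $U$ and $\Gamma$ over $D$. By the $L^1$ Poincaré inequality, any average of $U$ against a probability density that is supported in $D$ and is $\lesssim\delta^{-d}$ differs from $\bar U$ by $\lesssim\delta\bar\Gamma$.

We claim that $|a_{z''}-\bar U|\lesssim\delta\bar\Gamma$ when $z''$ is $z$ or one of its parents.

- If $a_{z''}$ is a mean of $U$ over a $d$-dimensional cube, this is immediate.
- If $z''$ is not free, then $D$ contains a ball of radius $\delta$ centred on $\partial\Omega$. So $|D\setminus\Omega|\gtrsim\delta^d$, and $a_{z''}=0$ is the mean of $U$ over $D\setminus\Omega$.
- If $a_{z''}$ is a mean over a cube in a slice, thicken this cube to a box of the reference patch, using one-sided intervals of length $\delta$ in the transverse directions. Each of these intervals lies in a single gap. Almost every point of the box is thus joined to its projection on the slice within one cell. Hence $a_{z''}$ differs from the mean over the box by $\lesssim\delta\bar\Gamma$, and that mean is an average of the kind above.

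The claim and (4) give $|d_z|\lesssim\delta\bar\Gamma$.

By Lemma 1(b), each cell $c$ that meets $D$ has a corner $y$ in a ball $B_z=B(x_z,C'\delta)$. By Lemma 2,
$$
\frac{|c\cap D|}{\delta^d}\lesssim\prod_i\frac{\eta_i(y)}{\delta+\eta_i(y)}\sim\frac{\mu_y}{\mu(B_z)} .
$$
Each support point is a corner of boundedly many cells, so $\bar\Gamma\lesssim\bar g_z$. By (8), $\omega_zd_z^2\lesssim\mu(B_z)\bar g_z^2$. Lemma 7 and (16) complete the proof of (15).

*Step 5: the vertices that are not crowded.* For $j\le J$ set $c_j=(d_z)_{z\in Z_j}$. For $x\in X\cap\Omega$, consider the free vertices $z$ that are not crowded and have $x_z=x$. The sum of $d_z\psi_z$ over them has the form $c_{J+1}(x)\phi_x$. By (13),
$$
A(\phi_x,\phi_x)\,c_{J+1}(x)^2\lesssim\sum\omega_zd_z^2,
$$
with the sum over the same vertices. Thus $u=\sum_{j=1}^{J+1}P_jc_j$, and (5) follows from (15). ∎

### 5.4. Uniform convergence

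Theorem 1 and Lemmas 5 and 8 give the main result.

**Theorem 2.** Let $\Omega$ be as in Section 2, and let the mesh satisfy Assumptions 1. There are constants $C$ and $\theta_0>0$, depending only on $\Omega$ and $\gamma$, such that for GLL elements of every degree $p\ge1$,
$$
\kappa(BA)\le C,\qquad\|E\|_A\le1-\frac\theta C\quad\text{for }0<\theta\le\theta_0 .
$$

**Remark 2.** Item 3 of Assumptions 1 cannot be omitted. Let $\Omega$ be a square consisting of one patch, and let $p=1$. Use a uniform horizontal partition of step $h$. Let the vertical partition have only two interior points, at distance $h$ from each other and near the middle.

On the two interior grid lines we have $A(\phi_x,\phi_x)\sim1/h$ and $\mu_x\sim h$. Active vertices satisfy $\delta_j\gtrsim h$ and $\omega_z\sim1/\delta_j$. Let $|||v|||$ be the discrete $L^2$ norm of the difference between the traces of $v$ on the two lines. Since $\chi_z$ changes by at most $h/\delta_j$ between the lines, $|||P_jc|||\lesssim h\|c\|_j$ for $j\le J$. The same bound holds for $j=J+1$. Hence
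$$
|||v|||^2\lesssim h^2\log(1/h)\;v^TB^{-1}v .
$$
Let $v$ vanish on one line and be a sine wave of frequency $\sim h^{-1/2}$ on the other. Then $|||v|||\sim1$ and $\|v\|_A^2\lesssim1/h$. Since $\lambda_{\max}(BA)\ge1$, we conclude that $\kappa(BA)\gtrsim1/(h\log(1/h))$.

## 6. Computational cost

On a strongly graded mesh the number of levels can be much larger than $\log N$. The size of the hierarchy is nevertheless linear.

**Theorem 3.** Under Assumptions 1, the total number of crowded vertices is $\lesssim N$. Once the hierarchy is stored, $B$ can be applied in $\lesssim N$ operations. Once the Galerkin rows of the active vertices are also stored, one V-cycle takes $\lesssim p^dN$ operations.

*Proof.* *Counting.* Let $z$ be crowded and of level $j$, and put $x=x_z$. Then $\rho_x\lesssim\delta_j$. By Lemma 2(b) and (7), there is a constant $C$ such that $\mu(B(x,C\delta_j))>\mu(B(x,\delta_j))$ whenever $C\delta_j\le1$. So some $y\in X$ satisfies $\delta_j<|x-y|\le C\delta_j$.

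Fix $k$ with $2^k>C+1$. The levels $j\le k$ have boundedly many occupied vertices, so let $j>k$. Choose sets $X_0\subset X_1\subset\cdots$ such that $X_l$ is a maximal $\delta_l$-separated subset of $X$.

There are points of $X_{j+2}$ within $\delta_j/4$ of $x$ and of $y$. These two points are distinct, and their distance is less than $\delta_{j-k}$. So one of them lies in $X_{j+2}\setminus X_{j-k}$. We charge $z$ to this point. Each support point is charged from at most $k+2$ levels, and by boundedly many vertices of each level. This proves the first claim.

*The additive method.* Let $S_j=\{x\in X\cap\Omega:\rho_x\ge\delta_j\}$, and define the generating system
$$
\Phi_j=\{\psi_z:z\in Z_j\}\cup\{\phi_x:x\in S_j\},\qquad 1\le j\le J.
$$
Let $\Phi_{J+1}$ be the nodal basis of $V_h$. If a free vertex $z$ of level $j$ is not crowded, then $x_z\in S_j$. By (4), each $\psi_{z'}$ with $z'\in Z_{j-1}$ is therefore a combination of at most $3^d$ members of $\Phi_j$. Moreover, $S_{j-1}\subset S_j$. So the spans of the systems $\Phi_j$ are nested.

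Entries indexed by $S_{j-1}$ pass unchanged between levels $j-1$ and $j$, and we keep them in one global array. Restriction and prolongation then cost $O(1)$ operations per active vertex. Applying $B$ takes one restriction sweep, the diagonal scalings and one prolongation sweep.

*The V-cycle.* We run the usual Galerkin recursion in the systems $\Phi_j$. Smoothing on a level $j\le J$ changes only the coefficients indexed by $Z_j$. The smoothing steps and the residual update therefore need only the rows of the symmetric Galerkin matrix that belong to $Z_j$.

Fix $z\in Z_j$. Consider the support points that share an element with a support point where $\chi_z>0$. In patches with $h_K\le\delta_j$, they lie within $C\delta_j$ of $z$. In each of the boundedly many other patches, each of their coordinates lies in an interval of length $C\delta_j$ or takes one of $2p$ further values. So these points are covered by $\lesssim p^d$ balls of radius $C\delta_j$.

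Each such ball meets the supports of boundedly many hat functions of level $j$ and contains boundedly many points of $S_j$. The row of $z$ thus has $\lesssim p^d$ nonzero entries. Finally, the finest level needs a bounded number of products with $A$, which has $\lesssim p^dN$ nonzero entries. ∎

These counts do not include the set-up. By Theorems 2 and 3, the conjugate gradient method preconditioned by $B$ reduces the energy error by a factor $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. Each iteration costs one product with $A$, which may be matrix-free, and $O(N)$ further operations. The constants do not depend on $p$.

## 7. Conclusions and outlook

For GLL elements on the meshes of Assumptions 1, the coordinates of the support points, their boundary flags and the diagonal of the stiffness matrix determine a uniform preconditioner that can be applied at linear cost. The same hierarchy gives a uniformly convergent Galerkin V-cycle with diagonal smoothers. Multilinear polynomials on axis-aligned boxes suffice for every fine degree and every aspect ratio, without patch solves, line relaxation or a low-order-refined matrix.

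The analysis does not give numerical values for $C$ and $\theta_0$, and we have not tested the method numerically. It does not cover simplices of high degree, nor the R-tree hierarchy and the discontinuous bases of [2]. Remark 2 suggests a further use for the polynomial enrichment of [2]. Multiplying the hat functions by local polynomials separates the two nearby grid lines in that example, and might remove the condition on neighbouring volumes.
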